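# Target Preemption and the High-SNR List Size of ORB-Type GRAND Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** ORB-type Guessing Random Additive Noise Decoding (GRAND) tests a fixed sequence of error patterns, permuted by the reliability ranking, and stops at the first codeword. We ask how many codewords it must collect from the ranking alone, before a final likelihood comparison, to match maximum likelihood decoding (MLD) at high signal-to-noise ratio.

For binary linear codes of length $N$ and minimum distance $d\ge3$ on the Gaussian channel, the answer is two, however large $d$ is. With patterns ordered by average guessing posterior and no abandonment, stopping at the second codeword gives a block error rate within a factor $1+\exp(-\rho d/2000)$ of MLD whenever $\rho=E_s/N_0\ge C\ln(2N/d)$, where $C$ is a large absolute constant. For fixed $d$, a budget of $\Theta(N^{\lfloor d/4\rfloor})$ tests is necessary and sufficient in the limit $\rho\to\infty$.

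Over all output-symmetric memoryless channels, we find the least list size that keeps every linear code of distance $d$ within a channel-independent factor of MLD. It is the largest $L$ with $F_{L+2}\le\lceil d/2\rceil+1$, where $F_j$ are the Fibonacci numbers, and Laplace noise is a worst case. For generalized Gaussian noise between Laplace and Gaussian, we determine the list size needed for the MLD exponent up to an additive constant.

**Index Terms.** Average guessing posterior, GRAND, linear block codes, list decoding, maximum likelihood decoding, ORBGRAND.

## I. Introduction

A soft-decision decoder can use channel reliabilities both to find candidate codewords and to choose among them. The first task is the expensive one, so it is useful to know how little soft information it needs.

GRAND finds candidates by testing error patterns (EPs) against the hard decisions [2]. Soft GRAND schedules the tests from the exact log-likelihood ratios (LLRs) and performs MLD [3]. Ordered Reliability Bits GRAND (ORBGRAND) uses only the ranking of their magnitudes [4]. Its achievable rates with random codes are studied in [5], [6].

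Wan and Zhang [1] formalized the class of ORB-type GRAND algorithms and showed that a given set of EPs is best tested in order of average guessing posterior (AGP). They also isolated *target preemption*, in which a competing codeword is reached before the transmitted one. In their simulations of a BCH code, the probability of several pre-target hits falls rapidly with the number of hits [1, Sec. V-B].

Several methods narrow or close the gap to MLD. List-GRAND continues beyond the first codeword [7], fine-tuning inserts a few exact LLRs into the schedule [8], and a hybrid scheme completes the search with soft GRAND [9]. The confidence information carried by later list entries is analyzed for hard decisions in [10].

An older line of work builds candidates from the ranking with an algebraic decoder. Generalized minimum distance (GMD) decoding [11] and Chase's third algorithm [12] attain the Euclidean correction radius of MLD with about $d/2$ trials. This was reduced to $O(d^{2/3})$ [13] and then to $O(d^{1/2+\epsilon})$ [14]; see [15] for recent test-pattern designs. Methods for computing the radius appear in [16], [17]. Tang, Ling and Fu [17] also proved that, for $d>2$, a reliability-order-based decoder with the full radius has an error probability asymptotic to that of MLD.

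Each trial yields at most one candidate, so these results bound the required number of candidates by a power of $d$. We know of no earlier bound independent of $d$. This leads to our question: *how many codewords can preempt the target, apart from events that are no more likely than an MLD error?* Our results are as follows.

- On the additive white Gaussian noise (AWGN) channel at sufficiently high signal-to-noise ratio (SNR), two pre-target hits in the AGP order are exponentially rarer than an MLD error, uniformly over linear codes. A list of two therefore suffices, while a list of one fails for $d\ge3$ (Theorem 1).
- For a fixed code on the AWGN channel, an SNR-independent set of $O_d(N^{\lfloor d/4\rfloor})$ EPs and one likelihood comparison match MLD as the SNR grows. This order of budget is necessary (Theorem 2).
- For arbitrary output-symmetric channels, we find the exact worst-case list size needed to stay within a channel-independent factor of MLD. It grows as $\log_\varphi d$, where $\varphi$ is the golden ratio (Theorem 3).
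- For generalized Gaussian noise of shape $1<\beta<2$, the worst-case list size needed for the MLD exponent is $\log_\varphi\min\{d,1/(\beta-1)\}+O(1)$ (Theorem 4).

These results count candidate codewords and do not reduce the number of algebraic trials in [11]–[14]. The constants in our probability bounds are too large to predict performance at practical SNRs.

Section II introduces the model. Section III treats Gaussian noise, Section IV treats other channels, and Section V concludes.

## II. ORB-Type GRAND with a List

### A. Channel Model

Let $\mathcal C$ be a binary linear code of length $N$, dimension $K\ge1$ and minimum distance $d$. A uniform codeword $\underline W$ is sent over a memoryless channel that is output-symmetric, meaning that its densities satisfy $q_0(y)=q_1(-y)$. We write $P_{\rm ML}$ for the block error rate (BLER) of MLD.

The output $\underline Y$ gives LLRs $\Lambda_i$ and hard decisions $\theta(\underline Y)$. The permutation $\pi$ sends rank $i$ to the coordinate with the $i$-th smallest LLR magnitude. Ties in the ranking, and hard decisions at $\Lambda_i=0$, are resolved uniformly at random.

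Our main examples are the channels

$$Y_i=(-1)^{W_i}+Z_i,\qquad Z_i\text{ with density proportional to }\exp(-\rho|z|^\beta),\quad\beta\ge1.\tag{1}$$

The case $\beta=2$ is the AWGN channel with $\rho=E_s/N_0$. The case $\beta=1$ is Laplace noise, considered for ORBGRAND in [19].

On these channels we may rank by $|Y_i|$. For $\beta>1$, $|\Lambda_i|$ is strictly increasing in $|Y_i|$. For $\beta=1$, it saturates at $|Y_i|\ge1$. There $|Y_i|-1$ is exponential regardless of the sign and the input, so it breaks ties uniformly.

### B. Average Guessing Posterior and Hit Count

We regard an EP as a set $e\subseteq\{1,\dots,N\}$ of ranks, called its errors, and write $\oplus$ for symmetric difference. The target EP is $E=\pi^{-1}(\theta(\underline Y)\oplus\underline W)$. The AGP of $e$ is $p(e)=\Pr(E=e)$ [1]. An *AGP order* lists all EPs by non-increasing AGP.

For a fixed order of the EPs, the *hit count* is

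$$H=\#\{e\text{ preceding }E:\ \pi(e\oplus E)\in\mathcal C\}.$$

**Definition 1 (List decoder).** Given an order, a budget $T$ and a list size $L$, the decoder tests whether $\theta(\underline Y)\oplus\pi(e)\in\mathcal C$ for successive EPs $e$. It stops after finding $L$ codewords or making $T$ tests. It outputs the most likely codeword found, with the same fixed tie rule as MLD, and fails if it found none. Its BLER is $P_L$. Unless stated otherwise, $T=2^N$.

Let $P_{\rm I}$ be the probability that $E$ is not among the first $T$ EPs. The decoder is correct whenever it finds $\underline W$ and MLD is correct. Hence

$$P_{\rm ML}\le P_L\le P_{\rm ML}+P_{\rm I}+\Pr(H\ge L).\tag{2}$$

Our converses cover a wider class. A *rank-only list* of size $L$ is any rule that maps $(\theta(\underline Y),\pi)$ to at most $L$ codewords. The rule may depend on the code and the channel. It *misses* if it omits $\underline W$.

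A family of EPs is *$d$-separated* if $|e\oplus e'|\ge d$ for any two members. The EPs that pass the codeword test form such a family. Each rank contributes at most $2$ to the sum of the three distances between three EPs, so three $d$-separated EPs satisfy

$$|e_1\cup e_2\cup e_3|\ge3d/2.\tag{3}$$

Part (a) of the next lemma is a list version of the ordering principle of [1, Theorem 5].

**Lemma 1.**

(a) In an AGP order, $\Pr(H\ge L)$ is the least miss probability of a rank-only list of size $L$.

(b) If a set $\mathcal B$ contains no $d$-separated family of $L+1$ EPs, then $\Pr(H\ge L)\le\Pr(E\notin\mathcal B)$ in an AGP order.

(c) If some permutation maps distinct EPs $e_0,\dots,e_L$ into one coset of $\mathcal C$, then every rank-only list of size $L$ misses with probability at least $\min_jp(e_j)/N!$.

*Proof.* By symmetry, the pairs $(|\Lambda_i|,\theta(Y_i)\oplus W_i)$ are i.i.d. and independent of $\underline W$. Thus $\underline W$, $\pi$ and $E$ are independent, and $\pi$ is uniform. For a codeword $\underline w$,

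$$\Pr\big(\underline W=\underline w,\ \pi=\sigma,\ \theta(\underline Y)=\underline v\big)=\frac{p(\sigma^{-1}(\underline v\oplus\underline w))}{2^KN!}.\tag{4}$$

An AGP order therefore finds codewords in order of their posterior given $(\theta(\underline Y),\pi)$, which proves (a). For (b), compare with the list of all codewords produced by EPs in $\mathcal B$. For (c), fix that permutation. For each of the $2^K$ words $\underline v$ in the coset, the list omits one of the $L+1$ corresponding codewords. Sum (4) over these omissions. ∎

### C. Cost of an Error Pattern

Put $s_i=-1$ for $i\in e$ and $s_i=1$ otherwise. The *cost* of $e$ is

$$c_\beta(e)=\min_{0\le a_1\le\dots\le a_N}\ \sum_{i=1}^N|a_i-s_i|^\beta.\tag{5}$$

For $\beta=2$, this is the squared distance used in [16], [17]. Replacing $a_i$ by $\min\{a_i,1\}$ does not increase the sum, so we always take a minimizer with $a_i\le1$. Each error contributes at least $1$, so $|e|\le c_\beta(e)$. On channel (1), using the sorted values of $|Y_i|$ in (5) gives $c_\beta(E)\le\sum_i|Z_i|^\beta$.

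**Lemma 2.** For a fixed code on channel (1), as $\rho\to\infty$,

$$p(e)=\exp(-\rho c_\beta(e)+o(\rho)),\qquad P_{\rm ML}=\exp(-\rho d+o(\rho)).$$

*Proof.* Up to a constant times a power of $\rho$, $p(e)$ is the integral of $\exp(-\rho\sum_i|a_i-s_i|^\beta)$ over the cone in (5). This cone is the closure of its interior, so Laplace's principle applies.

The optimal error probability between two codewords at distance $w$ is half the integral of the smaller of their densities. Its exponent is

$$\min_{y\in\mathbb R^w}\max\Big\{\sum_i|y_i-1|^\beta,\ \sum_i|y_i+1|^\beta\Big\}=w,$$

by convexity, with equality at $y=0$. The union bound gives the upper estimate on $P_{\rm ML}$. For the lower estimate, reveal to the receiver the pair $\{\underline W,\underline W\oplus\underline c\}$, where $\underline c$ is a fixed codeword of weight $d$. ∎

**Definition 2.** A decoder *attains the MLD exponent* if its BLER is $\exp(-\rho d+o(\rho))$. Let $L^\star(\beta,d)$ be the least $L$ for which the AGP-ordered list decoder does so for every linear code of minimum distance $d$.

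Lemmas 1 and 2, together with (2), give the following criterion.

**Proposition 1.** If no $L+1$ EPs of cost less than $d$ are $d$-separated, at any length, then $L^\star(\beta,d)\le L$. Conversely, suppose a permutation maps $L+1$ distinct EPs of cost less than $d$ into one coset of $\mathcal C$. Then no decoder that selects from a rank-only list of size $L$ attains the MLD exponent for $\mathcal C$.

## III. Gaussian Noise

### A. Analysis of Block Error Rate

**Theorem 1 (Two codewords suffice).** Let $\mathcal C$ be any linear code of length $N$ and minimum distance $d$.

(a) On the AWGN channel with $\rho\ge C\ln(2N/d)$, where $C=6\times10^4$, an AGP order satisfies

$$\Pr(H\ge2)\le\exp(-\rho d/2000)\,P_{\rm ML}.$$

Consequently $P_2\le(1+\exp(-\rho d/2000))\,P_{\rm ML}$.

(b) If $d\ge3$, no decoder that sees only $(\theta(\underline Y),\pi)$ attains the MLD exponent, for any $\beta\ge1$.

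The main step is to show that three $d$-separated EPs cannot all be cheap. Lemma 3 turns a cost bound into a linear constraint on one EP. Lemma 4 couples three such constraints, and Proposition 2 combines the two lemmas.

It is convenient to allow real ranks. We identify rank $i$ with the interval $(i-1,i]$, so that $|\cdot|$ becomes length. We regard $s$ and $a$ in (5) as step functions, both equal to $1$ beyond $N$. For a real $D>0$, define

$$u=|e\cap(D,\infty)|,\qquad M=\max_{0\le t\le D}\int_t^Ds(x)\,dx\in[0,D].\tag{6}$$

**Lemma 3 (One EP).** Let $\beta>1$ and $c_\beta(e)\le D$.

(a) We have $M\ge\lambda_\beta u$, where $\lambda_\beta=(2^{\beta/(\beta-1)}-1)^{\beta-1}$. Moreover, $\lambda_\beta\ge3$ for $\beta\ge2$, and $\lambda_\beta\ge2(3/2)^{\beta-1}$ for $\beta\le2$.

(b) Let $\beta=2$. If $|(D,x]\setminus e|\ge v$ and $|e\cap(x,\infty)|\ge v$ for some $x\ge D$ and $v\ge0$, then $M\ge3u+v/5$.

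*Proof.* Take a minimizer $a$ in (5), and put $A=a(D)$ and $g(a)=1-(1-a)^\beta$. Pointwise,

$$|a-s|^\beta\ge1-g(a)s.$$

This is an equality for $s=1$. For $s=-1$, it follows from $(1+a)^\beta+(1-a)^\beta\ge2$.

On $(0,D]$, the function $g(a(x))$ is non-decreasing with values in $[0,g(A)]$. As in Forney's analysis of GMD decoding [11], we decompose it into its superlevel sets, which are intervals ending at $D$. This gives $\int_0^Dg(a)s\le g(A)M$. Since the total cost is at most $D$,

$$g(A)M\ \ge\ \int_D^\infty|a-s|^\beta\ \ge\ u(1+A)^\beta.\tag{7}$$

(a) Put $\kappa=1/(\beta-1)$, so that $1+\lambda_\beta^\kappa=2^{1+\kappa}$. Hölder's inequality applied to $2=(1+A)+(1-A)$ gives

$$(1+A)^\beta+\lambda_\beta(1-A)^\beta\ge\frac{2^\beta}{(1+\lambda_\beta^{-\kappa})^{\beta-1}}=\lambda_\beta.$$

Thus $(1+A)^\beta\ge\lambda_\beta g(A)$, and (7) yields $M\ge\lambda_\beta u$. If $\kappa\le1$, concavity gives $1+3^\kappa\le2^{1+\kappa}$, so $\lambda_\beta\ge3$. If $\kappa\ge1$, then $\lambda_\beta^\kappa\ge\frac32\,2^\kappa$, which is the other bound.

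(b) Put $b=a(x)\ge A$. Correct ranks in $(D,x]$ cost at least $(1-b)^2$ per unit length, and errors above $x$ cost at least $(1+b)^2$. The integral in (7) is therefore at least

$$(u-v)(1+A)^2+v(2+2b^2)\ge u(1+A)^2+v(1-A)^2.$$

Since $(1+A)^2=3g(A)+(1-2A)^2$ and $u\ge v$,

$$g(A)(M-3u)\ge v\big[(1-2A)^2+(1-A)^2\big]\ge v/5.$$

Finally, $M-3u\ge0$ by (a), and $g(A)\le1$. ∎

**Lemma 4 (Three EPs).** Take any three EPs and any $D>0$. Define $M_j,u_j$ by (6), and put $\delta_j=M_j-3u_j$ and $d_{ij}=|e_i\oplus e_j|$. Let $\omega$ be the length of the set of points above $D$ that lie in at least two of the EPs. The EPs can be labeled so that

$$2d_{12}+d_{13}+d_{23}\le4D-\delta_1-\delta_2-\tfrac23\delta_3-2\omega.\tag{8}$$

*Proof.* Let $t_j$ attain the maximum defining $M_j$, and label the EPs so that $t_1\le t_2\le t_3$. Write $s_j(x)$ for the sign function of $e_j$. The left side of (8) is $\int\nu$, where $\nu=3$ if $s_1\ne s_2$, $\nu=2$ if $s_1=s_2\ne s_3$, and $\nu=0$ otherwise.

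For $x\le D$, put

$$\psi=s_1\mathbf 1(x>t_1)+s_2\mathbf 1(x>t_2)+\tfrac23s_3\mathbf 1(x>t_3).$$

Because the thresholds are ordered, $\psi$ is one of $0$, $s_1$, $s_1+s_2$ and $s_1+s_2+\frac23s_3$. In the three cases defining $\nu$, it is at most $1$, $2$ and $8/3$, respectively. Thus $\nu+\psi\le4$, and

$$\int_0^D\nu\le4D-M_1-M_2-\tfrac23M_3.$$

For $x>D$, compare $\nu$ with $3\cdot\mathbf 1_{e_1}+3\cdot\mathbf 1_{e_2}+2\cdot\mathbf 1_{e_3}$. They agree at points in at most one EP. At all other points, $\nu\le3$ and the second function is at least $5$. Hence

$$\int_D^\infty\nu\le3u_1+3u_2+2u_3-2\omega.$$

Adding the two bounds proves (8). ∎

**Proposition 2.** Let three EPs be $d$-separated, and let $D$ be the largest of their costs. If $\beta\ge2$, then $D\ge d$. If $\beta=2$, then $D\ge\frac{369}{368}d$.

*Proof.* Lemma 3(a) gives $\delta_j\ge0$, so (8) implies

$$4(D-d)\ge\tfrac23(\delta_1+\delta_2+\delta_3)+2\omega\ge0.\tag{9}$$

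Now let $\beta=2$. Inequality (9) does not depend on the labeling, so relabel the EPs to make $u_1\ge u_2\ge u_3$. For $j=1,2$, put $v_j=|(D,D+u_2]\setminus e_j|$. The part of $e_j$ above $D+u_2$ has length $u_j-u_2+v_j\ge v_j$. Lemma 3(b) therefore gives $\delta_j\ge v_j/5$.

Every point of $(D,D+u_2]$ lies outside $e_1$, outside $e_2$, or in both EPs. Thus $v_1+v_2+\omega\ge u_2$, and (9) gives $u_2\le30(D-d)$. Also $u_1\le M_1/3\le D/3$. By (3),

$$\tfrac32d\le D+u_1+2u_2\le\tfrac43D+60(D-d),$$

which rearranges to $369d\le368D$. ∎

*Proof of Theorem 1.* (a) If $H\ge2$, the differences between $\underline W$ and two preempting codewords span a two-dimensional subcode $\mathcal D$. Then $H_{\mathcal D}\ge2$, where $H_{\mathcal D}$ is the hit count with $\mathcal D$ in place of $\mathcal C$.

Fix $\mathcal D$. Let its support have size $n\ge d$, and let $S$ be the sum of $Z_i^2$ over that support. The law of $(E,\pi)$ does not depend on the code. By Lemma 1(a), we may therefore bound $\Pr(H_{\mathcal D}\ge2)$ by the miss probability of any rank-only list of size two for $\mathcal D$.

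Use the following list. Keep only the $n$ support coordinates and rank them among themselves. Each of the four codewords determines an EP of length $n$. Output the two whose EPs have the least cost.

The true EP has cost at most $S$, so a miss gives three $d$-separated EPs of cost at most $S$. Proposition 2 yields $S\ge\frac{369}{368}d$. The differences of these EPs correspond to the three nonzero words of $\mathcal D$, so the EPs cover all $n$ ranks. Since $|e|\le c_2(e)$, this gives $S\ge n/3$. Averaging the two bounds with weights $0.9994$ and $0.0006$,

$$S\ge1.002\,d+n/5000.$$

We have $\mathbf E\exp(\frac{1001}{1002}\rho S)=1002^{n/2}\le32^n$. Markov's inequality gives

$$\Pr(H_{\mathcal D}\ge2)\le32^n\exp(-1.001\rho d-\rho n/6000).$$

At most $\binom Nn3^n\le(9N/d)^n$ two-dimensional subcodes have support size $n$. Hence

$$\Pr(H\ge2)\le\exp(-1.001\rho d)\sum_{n\ge1}\Big(\frac{288N}{d}\exp(-\rho/6000)\Big)^n\le\exp(-1.001\rho d),$$

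because $\rho/6000\ge10\ln(2N/d)\ge\ln(576N/d)$. On the other hand, with $Q$ the Gaussian tail function,

$$P_{\rm ML}\ge Q(\sqrt{2\rho d})\ge\frac{\exp(-\rho d)}{3(1+\sqrt{2\rho d})}\ge\exp(-1.0005\rho d),$$

where the last step uses $\rho d\ge4\times10^4$. Together with (2), this proves (a).

(b) A permutation that sends $\{1,\dots,d\}$ to the support of a minimum-weight codeword maps the EPs $\{1,\dots,d-1\}$ and $\{d\}$ into one coset. The first has cost at most $d-1$. The second has cost at most $(d-1)(1-a)^\beta+(1+a)^\beta$ for every $a\in[0,1]$. At $a=0$, this expression equals $d$ and has derivative $-\beta(d-2)<0$. Both costs are thus less than $d$, and Proposition 1 applies. ∎

The theorem also shows that the first-order bound of [1, Corollary 3] is asymptotically exact. In our notation, that bound is $P_1\le U$, where $U=P_{\rm I}+\mathbf E[H\,\mathbf 1(E\text{ is among the first }T\text{ EPs})]$.

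**Corollary 1.** For a fixed linear code on the AWGN channel, with an AGP order and any budget $T$, we have $U/P_1\to1$ as $\rho\to\infty$.

*Proof.* We have $0\le U-P_1\le2^K\Pr(H\ge2)=o(P_{\rm ML})$, and $P_1\ge P_{\rm ML}$. ∎

### B. Analysis of the Test Budget

Let $\mathcal B_d=\{e:c_2(e)\le d\}$. This set depends on the code only through $N$ and $d$, and it does not depend on the SNR.

**Theorem 2 (Test budget).** Fix a linear code on the AWGN channel, and put $k=\lfloor d/4\rfloor$.

(a) We have $|\mathcal B_d|\le2^{d(k+2)}(N+1)^k$. If the decoder tests exactly $\mathcal B_d$, in any order, then $P_2/P_{\rm ML}\to1$ as $\rho\to\infty$. The same holds for an AGP order with any $T\ge|\mathcal B_d|$.

(b) If $T<\binom Nk$, the decoder of Definition 1 does not attain the MLD exponent for any list size or order, even an order that depends on $\rho$.

*Proof.* (a) Every $e\in\mathcal B_d$ has $|e|\le d$. Suppose $|e|>k$, and let $v$ correct ranks lie below its $(k+1)$-th highest error. Let $b$ be the value at that error of a minimizer in (5). Then

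$$d\ge v(1-b)^2+(k+1)(1+b)^2\ge\frac{4v(k+1)}{v+k+1}.$$

Since $4(k+1)-d\ge1$, this gives $v\le d(k+1)$. All but the $k$ highest errors therefore lie in the first $d(k+2)$ ranks, which proves the size bound.

By Proposition 2, $\mathcal B_d$ contains no three $d$-separated EPs. Testing $\mathcal B_d$ thus gives $P_2\le P_{\rm ML}+\Pr(E\notin\mathcal B_d)$. For an AGP order with $T\ge|\mathcal B_d|$, both $P_{\rm I}$ and $\Pr(H\ge2)$ are at most $\Pr(E\notin\mathcal B_d)$, the latter by Lemma 1(b). Each of the finitely many EPs outside $\mathcal B_d$ has cost greater than $d$. Hence $\Pr(E\notin\mathcal B_d)=o(P_{\rm ML})$ by Lemma 2.

(b) Some EP of weight $k$ is untested. The constant choice $a_i=1-2k/N$ shows that every such EP has cost at most $4k(N-k)/N<d$. Apply Lemma 2. ∎

### C. Illustrations

**Example 1.** The EPs $\{8,9\}$, $\{1,2,3,7\}$ and $\{1,4,5,6\}$ are $6$-separated, and their Gaussian costs are $56/9$, $6$ and $6$. The constant $369/368$ in Proposition 2 therefore cannot exceed $28/27$. A list of two suffices with less than four percent to spare.

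**Example 2.** For $d=5$, the set $\mathcal B_5$ contains all $32$ subsets of $\{1,\dots,5\}$. By Lemma 3, any other member has exactly one error $i>5$. If $i\ge7$, then $M\ge4$, which leaves $\{i\}$ and $\{1,i\}$, both of cost at most $5$. If $i=6$, then $M\ge3$, and the further candidates are $\{2,6\}$, $\{1,2,6\}$, $\{3,6\}$, $\{4,6\}$ and $\{5,6\}$. The first two cost $5$ and the others cost $16/3$. Thus $|\mathcal B_5|=2N+24$. For the BCH$(127,113)$ code studied in [1], $278$ fixed tests and at most one likelihood comparison match MLD in the high-SNR limit.

**Remark 1.** The order matters in Theorem 1. Take a linear $[n,K,d]$ code with $d\ge4$ whose last coordinate is not identically zero. Insert zero coordinates just before that coordinate until the length is $N=n^2$. Suppose $\pi$ is the identity and $E=\{N\}$, an EP of Gaussian cost less than $4$. Then $2^{K-1}$ competing EPs lie in $\{1,\dots,n-1\}$ and have a smaller rank sum than $E$. So with the standard ORBGRAND order, no list size depending only on $d$ attains the MLD exponent.

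## IV. General Symmetric Channels

### A. The Worst-Case List Size

Let $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$, and define

$$L_d=\max\{L:\ F_{L+2}\le\lceil d/2\rceil+1\}=\log_\varphi d+O(1).$$

| $d$ | 1–2 | 3–6 | 7–12 | 13–22 | 23–38 | 39–64 |
|---|---|---|---|---|---|---|
| $L_d$ | 1 | 2 | 3 | 4 | 5 | 6 |

**Theorem 3 (Fibonacci list size).**

(a) For every linear code of length $N$ and minimum distance $d$, and every output-symmetric memoryless channel, an AGP order satisfies

$$P_{L_d}\le\Big(1+2\binom Nd\Big)P_{\rm ML}.$$

(b) For every $d$, there is a linear code of minimum distance $d$ for which, under Laplace noise, no decoder selecting from a rank-only list of size $L_d-1$ attains the MLD exponent. In particular, the ratio of its BLER to $P_{\rm ML}$ is unbounded.

The proof uses the set of EPs corrected by some trial of GMD decoding [11]:

$$\mathcal G_d=\{e:\ t+2|e\cap(t,\infty)|\le d-1\text{ for some integer }t\ge0\}.$$

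Lemma 5 bounds the probability of leaving this set. Its deterministic step is in the spirit of the GMD criteria of [11], [18]. Lemmas 6 and 7 show that a coset can contain $L_d$ members of $\mathcal G_d$, and no more.

**Lemma 5.** $\Pr(E\notin\mathcal G_d)\le2\binom NdP_{\rm ML}$.

*Proof.* The signed LLRs $X_i=(-1)^{W_i}\Lambda_i$ are i.i.d. They equal $-|\Lambda_i|$ at errors and $|\Lambda_i|$ elsewhere. We show that if $E\notin\mathcal G_d$, some $d$ of them have a nonpositive sum. This is clear when $|E|\ge d$.

Otherwise, put $m=d-|E|$, and let $i_1<\dots<i_m$ be the lowest correct ranks. Suppose $w$ errors lie above $i_j$. Taking $t=i_j-1=j-1+|E|-w$ gives $t+2w\ge d$, that is, $w\ge m-j+1$. We can thus pair $i_j$ with the $(m-j+1)$-th highest error, which is at least as reliable. The sum over $E\cup\{i_1,\dots,i_m\}$ is then nonpositive.

The union bound gives $\Pr(E\notin\mathcal G_d)\le\binom Nd\Pr(X_1+\dots+X_d\le0)$. Revealing a minimum-distance pair, as in Lemma 2, gives $P_{\rm ML}\ge\frac12\Pr(X_1+\dots+X_d\le0)$. ∎

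**Lemma 6.** A $d$-separated family in $\mathcal G_d$ has at most $L_d$ members.

*Proof.* Put $r=\lceil d/2\rceil$, and let the family be $e_1,\dots,e_L$. Increasing each threshold if necessary, choose integers $0\le w_j\le r-1$ such that $e_j$ has at most $w_j$ errors above $t_j=d-1-2w_j$. Label the EPs so that $t_1\le\dots\le t_L$, and put $y_j=r+1-w_j\in[2,r+1]$.

The first two EPs satisfy $d\le t_2+w_1+w_2=d-1+w_1-w_2$. Thus $y_2\ge y_1+1\ge3$. For $j\ge3$, inequality (3) gives

$$\tfrac32d\le t_j+w_j+w_{j-1}+w_{j-2}=d-1+w_{j-1}+w_{j-2}-w_j.$$

By integrality, $w_{j-1}+w_{j-2}-w_j\ge r+1$, which says that $y_j\ge y_{j-1}+y_{j-2}$. Hence $F_{L+2}\le y_L\le r+1$. ∎

**Lemma 7.** Let $m,L\ge1$ be integers with $m(F_{L+2}-1)\le\lceil d/2\rceil$. There is a linear code of minimum distance $d$ with a coset containing $L$ distinct EPs, each satisfying $t+2|e\cap(t,\infty)|\le d-m$ for some integer $t\ge0$.

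The construction is given in the Appendix. For these EPs, take $a_i=0$ for $i\le t$ and $a_i=1$ for $i>t$ in (5). This gives

$$c_\beta(e)\le t+2^\beta|e\cap(t,\infty)|\le2^{\beta-1}(d-m).\tag{10}$$

*Proof of Theorem 3.* Part (a) follows from (2), Lemma 1(b) with $\mathcal B=\mathcal G_d$, and Lemmas 5 and 6. For (b), use Lemma 7 with $m=1$ and $L=L_d$. By (10), all $L_d$ EPs have $c_1(e)\le d-1$, so Proposition 1 applies. ∎

**Example 3.** For $d=7$, the construction gives $\{7,8,9\}$, $\{1,2,10,11\}$ and $\{2,3,4,5,6\}$. Their distances are $7$, $8$ and $7$, and each has Laplace cost at most $6$, so three candidates are needed. Under Gaussian noise the first EP costs $8$, which makes it negligible at high SNR.

### B. Generalized Gaussian Noise

**Theorem 4 (Dependence on the noise shape).** For $d\le2$, $L^\star(\beta,d)=1$ for every $\beta\ge1$. For $d\ge3$,

$$L^\star(\beta,d)=\begin{cases}L_d,&\beta=1,\\[2pt] \log_\varphi\min\{d,\ 1/(\beta-1)\}+O(1),&1<\beta<2,\\[2pt] 2,&\beta\ge2,\end{cases}$$

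where the $O(1)$ term is bounded by an absolute constant.

*Proof.* Theorem 3 gives $L^\star(\beta,d)\le L_d$, with equality for $\beta=1$. This also settles $d\le2$. The case $\beta\ge2$ follows from Propositions 1 and 2 and Theorem 1(b). Let $1<\beta<2$.

*Lower bound.* Put $m=\lfloor(\beta-1)d\rfloor+1$. Since $2^{\beta-1}\le\beta$, the EPs of Lemma 7 have cost at most $\beta(d-m)<d$ by (10). Thus $L^\star(\beta,d)\ge L$ whenever $F_{L+2}-1\le\lceil d/2\rceil/m$. The last quantity is at least $\frac14\min\{d,1/(\beta-1)\}$, which gives the bound.

*Upper bound.* Take $L\ge4$ EPs that are $d$-separated and have cost less than $d$. Apply Lemma 3(a) with $D=d$, and put $\lambda=2(3/2)^{\beta-1}\in(2,3)$. Let $t_1\le\dots\le t_L$ be the maximizing thresholds in (6), and put $x_j=|e_j\cap(t_j,d]|$. Since $M_j=d-t_j-2x_j$,

$$t_j+2x_j+\lambda u_j\le d.\tag{11}$$

In particular, $|e_j\cap(t_j,\infty)|\le(d-t_j)/2$. Applying (3) to three consecutive EPs gives

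$$\tfrac32d\le t_j+\tfrac12(3d-t_j-t_{j-1}-t_{j-2}),$$

so $t_j\ge t_{j-1}+t_{j-2}$. Hence $d\ge t_L\ge F_{L-3}\,t_4$.

We bound $t_4$ from below by a Plotkin-type count on the first four EPs. A point lying in $k$ of them contributes $k(4-k)$ to the sum of their six distances. For integer $k$, this is at most $\min\{3k,k+2\}$. It is therefore also at most $\mu k+3-\mu$, where $\mu=6/\lambda\in(2,3)$. Use this bound up to $d$ and the bound $3k$ above $d$. With (11), we obtain

$$6d\le(3-\mu)d+\sum_{j=1}^4\big[\mu(t_j+x_j)+3u_j\big]\le(3+\mu)d+2\mu t_4.$$

Thus $t_4\ge(\lambda-2)d/4\ge(\beta-1)d/5$, and so $F_{L-3}\le5/(\beta-1)$. Proposition 1 and the bound $L^\star(\beta,d)\le L_d$ complete the proof. ∎

## V. Conclusion

At high SNR on the AWGN channel, the reliability ranking narrows the decision to two codewords, for every binary linear code. The exact LLRs are needed only to choose between them. This depends on the noise: as its shape approaches the Laplace law, the worst-case list size rises to the Fibonacci value $L_d$, and that size stays within a channel-independent factor of MLD on every output-symmetric channel.

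We have not determined the best constant in Proposition 2 or the exact list size for $1<\beta<2$. A version of Theorem 1 with constants useful at moderate SNR also remains open.

## Appendix: Proof of Lemma 7

Put $f_j=F_{j+2}-1$ and $r=\lceil d/2\rceil$.

**Prefixes.** Divide the positive integers into consecutive blocks $A_1,B_1,A_2,B_2,\dots$, where $|A_1|=1$, $B_1=\emptyset$, and $|A_k|=|B_k|=F_k$ for $k\ge2$. The blocks of index at most $j$ fill $\{1,\dots,2f_j-1\}$. Let $b_j$ be the union of

- the blocks $A_k$ with $k\le j$ and $j-k$ even, and
- the blocks $B_k$ with $k\le j$ and $j-k\equiv0$ or $1\pmod4$.

We claim that $|b_i\oplus b_j|\ge f_i+f_j$ for $i<j$. There are four cases.

- If $j-i=1$, the difference contains every $A_k$ with $k\le j$, of total size $f_j$. It also contains $B_j,B_{j-2},\dots$, of total size $F_{j+1}-1=f_i$.
- If $j-i=2$, it contains $A_j$ and every $B_k$ with $k\le j$. Their total size is $F_j+F_{j+2}-2=f_i+f_j$.
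- If $j-i\ge4$, it contains $A_j,B_j,B_{j-1},A_{j-2}$. Their total size is $3F_j=F_{j+2}+F_{j-2}\ge f_j+f_i$.
- If $j-i=3$, it contains those four blocks and $A_{j-3}$. Their total size is $F_{j+2}+F_{j-1}\ge f_j+f_i$.

**Error patterns.** Replace each position by $m$ consecutive copies. For $j\le L$, form $e_j$ from the copies of $b_j$ and a tail of $w_j=r-mf_j\ge0$ further positions. The tails are disjoint and lie above all the blocks of index at most $L$. With $t=m(2f_j-1)$,

$$t+2|e_j\cap(t,\infty)|=2r-m.$$

**The code.** The sums of an even number of the $e_j$ form a linear code, and all the $e_j$ lie in one of its cosets. A sum of two distinct EPs has weight at least $m(f_i+f_j)+w_i+w_j=2r$.

Consider a sum of four or more distinct EPs with largest index $j$. It contains the $2m(f_j-f_{j-1})$ copies of positions in $A_j\cup B_j$, and at least four tails. Using $f_{j-2}+f_{j-3}\le f_{j-1}$, $r\ge mf_j$ and $f_j\ge\frac32f_{j-1}$, its weight is at least

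$$2m(f_j-f_{j-1})+4r-m(f_j+2f_{j-1})\ge2r+m(3f_j-4f_{j-1})\ge2r.$$

If $d$ is odd, delete the first position. This lowers each threshold $t$ by one and each weight by at most one. For either parity, the $e_j$ are now distinct, satisfy the bound $d-m$, and lie in one coset of a code whose nonzero weights are at least $d$. Finally, take the direct sum with a repetition code of length $d$ on new top positions, so that the minimum distance is exactly $d$. ∎
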